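# Side Payments for Human-in-the-Loop Learning in Queueing Systems: An Impossibility Result and a Deposit Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowdsourcing platforms let customers choose among servers using queue lengths reported by earlier customers. Li, Duan and Shroff showed that selfish choices then cause an infinite price of anarchy (PoA), and stated that an ex-post budget-balanced side-payment mechanism reduces it below 2. We first study the class of *penalty-free* mechanisms, which includes theirs. In this class a customer pays at most its advantage over the server it passes up. With one variable server, geometric service and an initially empty queue, the best budget-balanced PoA in the class is exactly 2 without a buffer and infinite for every positive buffer size. The stated bound therefore fails in general. We then propose a deposit mechanism that may price every option. In the same Markov model, it attains PoA $=1$ with ex-post budget balance for any number of heterogeneous servers, any discount factor and any initial state. Relative to the reliable server, it is ex-ante individually rational for every customer after the first, and also for the first if the queues start empty. This exception is unavoidable: over congested initial states, budget balance and individual rationality for all customers force an infinite PoA.

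## I. Introduction

Visitors to restaurants, theme parks and airports increasingly rely on apps that relay what earlier visitors saw [1], [2]. Each visit refreshes the shared information but also lengthens the queue, and a selfish customer ignores both effects.

Regulating queues by tolls goes back to Naor [3]. Without regulation, the PoA of an overloaded observable queue is unbounded [4]. Paying myopic users to explore is studied in [5], where the payments come from the principal. Li, Duan and Shroff [1] combine congestion with learning and require the platform to finance itself at all times. Their main result [1, Theorem 2] states that a charge-then-reward mechanism achieves PoA $<2$ for any number of identical variable servers. They expect that budget-balanced payments cannot do better.

The design problem has two technical challenges.

- The first is *the cost of keeping a queue short*. If deviating is free, every customer who is turned away must be compensated, while only admitted customers provide revenue.
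- The second is *solvency on every sample path*. The optimal policy may send a customer to explore at an expected loss. The platform must cover this loss without borrowing, and payments that depend on a customer's own report would invite lying.

Our contributions are as follows.

- *Exact PoA of penalty-free mechanisms.* For one variable server with geometric service and an empty start, the best budget-balanced PoA is 2 when the buffer size is $K=0$ and infinite for every $K\ge1$ (Theorem 1). This confirms the expectation of [1] for this class when $K=0$ and disproves [1, Theorem 2] as stated.
- *A deposit mechanism with PoA $=1$.* If every option may be priced, the social optimum is attainable with ex-post budget balance for any number of heterogeneous servers (Theorem 2). From an empty start, each customer's ex-ante utility is at least the per-capita welfare that any policy could deliver from its arrival onward.
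- *Congested initial states.* Here Theorem 2 protects all customers but the first. Protecting the first as well costs a factor that we bound explicitly (Proposition 2) and that can be exponential in $\sqrt K$ (Proposition 3).

The deposit mechanism builds on known ideas. Pricing an action by its effect on the continuation value underlies efficient dynamic mechanisms [6], [7]. Assigning zero-mean fluctuations to another agent is the balancing device of [8], and differences of a potential appear in reward shaping [9]. Closest is the market of Chang et al. [10], descended from Holland's bucket brigade [11], in which each agent buys the current state and sells the next one. Our additions are the lower bounds and a coupling (Lemma 1) that lets such prices run from a zero budget in a partially observed queueing system.

Sections II and III give the model and the design problem. Section IV analyzes penalty-free mechanisms, and Section V presents the deposit mechanism. Section VI gives numerical examples and Section VII concludes. All proofs are in the appendices.

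## II. System Model

We use the model of [1] and allow the variable servers to differ. One risk-neutral customer arrives in each slot $t=1,2,\dots$. Server 1 is reliable. Each variable server $i\in\{2,\dots,N+1\}$ holds at most $K_i+1$ customers and has i.i.d. positive integer service times. Let $S_i(j)$ be the sum of $j$ service times and let $M_i(\alpha)=\max\{m:S_i(m)\le\alpha\}$.

### A. Human-in-the-Loop Information Learning

The state of server $i$ is $(\alpha_i,k_i)$, where $k_i$ is the last reported queue length and $\alpha_i\ge1$ is the age of that report. An unused server has state $(\infty,0)$. We write $s$ for the vector of server states and $\emptyset$ for the *empty state*, in which all servers are unused.

Given $s$, the actual queue lengths are independent, with
$$Q_i\sim\big(k_i-M_i(\alpha_i)\big)^+ .$$
This is exact for geometric service. For other distributions it restarts the service clock at each report, which is how we read the assumption in [1] that $(\alpha,k)$ is a Markov state.

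A customer chooses a *route* $a$: a possibly empty list of distinct variable servers, followed by server 1. It joins the first server on the route that has room. Each variable server that it tries moves to state $(1,\min\{Q_i+1,K_i+1\})$. All other ages increase by one.

### B. Customers' Service Utility Model

Let $\rho\in(0,1)$ be the discount factor. Server 1 gives utility $r_1\ge0$. Joining server $i$ behind $j\le K_i$ customers gives
$$R_i(j)=\mathbb E\Big[\rho^{S_i(j)}r_i-h\,\frac{1-\rho^{S_i(j+1)}}{1-\rho}\Big],$$
where $r_i\ge0$ is the service benefit and $h\ge0$ is the waiting cost. Note that $R_i$ is nonincreasing. Each rejection costs $c\ge0$. Let $u(s,a)$ be the expected service utility of route $a$ in state $s$.

When $N=1$, we drop server indices from $K$ and $R$. We let $a_t\in\{0,1\}$ indicate whether customer $t$ visits server 2, whose queue length is then $Q_t$. The gain from a visit is $D(Q_t)$, where
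$$D(j)=R(j)-r_1\quad(j\le K),\qquad D(K+1)=-c .$$
For geometric service, $\mu\in(0,1)$ is the service rate and $\nu=1-\mu$.

## III. Problem Formulation for Social Optimum and Mechanisms

### A. Problem Formulation for Social Optimum

Welfare is the expected discounted sum of service utilities. By standard discounted dynamic programming [12, Ch. 6], the optimal welfare satisfies
$$V^*(s)=\max_a\{u(s,a)+\rho\,v(s,a)\},\qquad v(s,a)=\mathbb E[V^*(s_{t+1})\mid s_t=s,\,a_t=a].\tag{1}$$
Value iteration converges to $V^*$, and any policy that always attains the maximum is optimal. Using only server 1 shows that $V^*\ge r_1/(1-\rho)$.

**Lemma 1.** *Let $\bar V=V^*(\emptyset)$. Then $V^*(s)\le\bar V$ for every state $s$.*

The proof is in Appendix A. It needs some care, because a rejected customer goes on to learn about other servers, so a full server can produce more information than an empty one.

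### B. Problem Formulation for Mechanisms

A mechanism discloses information about past reports and posts prices, possibly at random. Customer $t$ pays an integrable amount $p_t$, which is negative for a reward. Its net utility $U_t$ is its service utility minus $p_t$. The budget is $B_t=\sum_{\tau\le t}p_\tau$, with $B_0=0$. Payments are transfers and do not count toward welfare.

The *ratio* of a mechanism is $V^*(s_1)$ divided by its welfare, and is infinite if that welfare is not positive. Its PoA is the supremum of the ratio over instances.

**Definition 1 (Ex-post budget balance [1]).** $B_t\ge0$ for all $t$ on every sample path.

**Definition 2 (Ex-ante individual rationality [1]).** $\mathbb E[U_t]\ge U_t^{\rm out}$, where $U_t^{\rm out}$ is the utility of opting out.

Unless stated otherwise, $U_t^{\rm out}=r_1$. Section IV-B treats the alternative in which a customer who opts out may also use the variable server for free.

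## IV. Penalty-Free Mechanisms versus Social Optimum for PoA Analysis

Throughout this section, $N=1$ and service is geometric.

### A. Exact PoA of Penalty-Free Mechanisms

**Definition 3 (Penalty-free mechanism).** A mechanism is penalty-free if, for every $t$,
$$\mathbb E[p_t]\le\mathbb E[(2a_t-1)D(Q_t)].\tag{2}$$

Condition (2) holds whenever the server that a customer does not choose is free of charge, whatever information is disclosed. It covers the myopic policy and all informational mechanisms. It also covers the mechanism of [1, Definition 6], where every charge or reward equals the expected utility of the chosen server minus that of the other one.

For a buffer size $K$, take the infimum of the ratio from $s_1=\emptyset$ over all ex-post budget-balanced penalty-free mechanisms. Let $\mathrm{PoA}_K$ be the supremum of this quantity over the remaining parameters. As in [1], an indifferent customer follows the platform.

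**Theorem 1.** *For one variable server with geometric service,*
$$\mathrm{PoA}_0=2,\qquad \mathrm{PoA}_K=\infty\quad\text{for every }K\ge1 .$$
*The lower bounds also hold from any other initial state.*

The proof is in Appendix C. Intuitively, a penalty-free platform can afford to turn many customers away only if server 2 looks unattractive most of the time. Without a buffer, the risk of rejection makes it so, and the platform can double the myopic waiting threshold as in [1]. With a buffer, it must keep the queue long, which destroys the gain from joining.

### B. An Explicit Instance and the Outside Option

**Proposition 1.** *Fix $\mu$ and $K>\nu/\mu$. Let $r_2=K+1$, $h=\mu$, $c=1$ and $r_1=1-\rho$. As $\rho\to1$, the following hold from any initial state.*

*(a) If $\mu<1/2$, every ex-post budget-balanced penalty-free mechanism has ratio at least*
$$\frac{1-2\mu}{\nu}\Big(K-\frac\nu\mu\Big)-o(1).$$

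*(b) Every ex-post budget-balanced mechanism with $\mathbb E[U_t]\ge r_1+\mathbb E[D(Q_t)]$ for all $t$ has ratio at least $K-\nu/\mu-o(1)$.*

The proof is in Appendix D. For $\mu=1/4$ and $K=7$, part (a) gives a limiting ratio of at least $8/3$, contradicting [1, Theorem 2]. The proof of that theorem is in a supplement not included in the arXiv text, so we do not locate the step that fails.

Part (b) shows that no budget-balanced, individually rational mechanism has bounded PoA if uninformed outsiders can use server 2 for free. A positive result therefore needs prices that deviating customers cannot avoid.

## V. Budget-Balanced Deposit Mechanism Design

We return to the general model of Section II. As in [1], the platform can charge and reward users of any server, and it knows the socially optimal solution. Unlike in [1], it posts a price for every route.

### A. Deposit Mechanism Design and Analysis

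**Definition 4 (Deposit mechanism).** Define
$$b(s,a)=\rho\big(\bar V-v(s,a)\big).$$
Customer $t$ is shown $s_t$ and chooses any route $a_t$. It receives the deposit left by its predecessor, if any, and leaves the deposit $b(s_t,a_t)$. That is,
$$p_t=b(s_t,a_t)-B_{t-1}.$$

The deposit measures how far below its best condition the customer expects to leave the system. Let $\mathcal H_{t-1}$ be the history up to and including the route choice of customer $t-1$, but excluding that customer's reports.

**Theorem 2.** *For any $N\ge1$, any heterogeneous servers in the model of Section II, any $\rho\in(0,1)$ and any initial state, the deposit mechanism has the following properties.*

1. *Selfish customers follow a socially optimal policy, however they break ties. Hence $\mathrm{PoA}=1$.*
2. *$0\le B_t\le\rho\bar V$ on every sample path, whichever routes customers choose.*
3. *For every $t\ge2$,*
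$$\mathbb E[U_t\mid\mathcal H_{t-1}]=(1-\rho)\,\mathbb E[V^*(s_t)\mid\mathcal H_{t-1}]\ge r_1 .$$
4. *$\mathbb E[U_1]=V^*(s_1)-\rho\bar V$. If $s_1=\emptyset$, this equals $(1-\rho)\bar V\ge r_1$.*
5. *A customer's own reports do not affect its payment.*

The proof is in Appendix E. Since $V^*$ dominates the value of every policy, property 3 gives each customer at least the discounted per-capita utility of myopic choice, or of information hiding, from its arrival onward. The guarantee is ex ante in that the customer agrees to participate before seeing the reports of the last slot. Property 2 implies that the long-run average payment is zero.

If customers may revise a route after a rejection, the platform can charge the positive part of the resulting drop in $\rho\,\mathbb E[V^*(s_{t+1})]$, conditional on the rejections so far. An optimal route remains optimal after each rejection, so no revision is profitable.

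### B. Congested Initial States

From a congested start, the first deposit may exceed what the first customer is willing to pay. The platform can avoid this by letting the queues drain. Let
$$\delta=\max_iR_i(0)-r_1,\qquad H=\max\{r_1,\max_{i,j}|R_i(j)|\}+Nc .$$
Assume $\delta>0$, since otherwise server 1 is always optimal. Let $T$ be the least integer with
$$\sum_i\Pr\big(S_i(K_i+1)>T\big)\le\frac{(1-\rho)^2\delta}{2H}.\tag{3}$$

**Proposition 2.** *Price the variable servers out of use for $T$ slots, leaving server 1 free, and then run the deposit mechanism. From any initial state, this is ex-post budget balanced, is individually rational for every customer, and has ratio at most $\rho^{-(T+1)}$. Moreover, $b(s,a)\le(T+1)\delta$ for all $s$ and $a$.*

Suppose that service times have exponential tails, as log-concave ones do, and that $\delta$ stays bounded away from zero as $\rho\to1$ with the other parameters fixed. Then $T=O(\log\frac1{1-\rho})$ and the ratio tends to 1. However, no bound can be uniform over all instances.

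**Proposition 3.** *Let $N=1$ with geometric service. Fix $\rho,\mu,c,r_2$ and $h>0$ with $R(0)>0$, and start from $(\alpha,k)=(1,K)$. For every large $K$, there is an $r_1>0$ such that every ex-post budget-balanced mechanism that is individually rational for all customers has ratio $e^{\Omega(\sqrt K)}$.*

Both proofs are in Appendix F. Intuitively, the first useful report is costly, and no one has yet paid the platform. Thus the exception in Theorem 2 cannot be removed, even if PoA $=1$ is relaxed to any constant.

## VI. Numerical Illustration

Take geometric service with $\mu=0.27$, the rate fitted in [1]. In the instances of Proposition 1, the limiting ratio of every budget-balanced penalty-free mechanism exceeds $2.07$ for $K=6$, $4.59$ for $K=10$ and $10.8$ for $K=20$. The deposit mechanism has ratio 1 in each case. These bounds do not conflict with the experiments of [1], which use other parameters and $K\le4$.

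To see the deposits at work, take $N=1$, $K=0$, $\mu=\rho=1/2$, $r_1=h=0$ and $r_2=c=12$. Then $\bar V=14$, and $V^*(\alpha,1)=4,8,11$ for $\alpha=1,2,3$.

| Customer | State | Receives | Server | Service utility | Deposits | Net utility |
|---|---|---|---|---|---|---|
| 1 | $\emptyset$ | 0 | 2 | 12 | 5 | 7 |
| 2, 4, … | $(1,1)$ | 5 | 1 | 0 | 3 | 2 |
| 3, 5, … | $(2,1)$ | 3 | 2 | 6 | 5 | 4 |

Each expected net utility equals $(1-\rho)V^*(s_t)$.

## VII. Conclusions

For one variable server with geometric service and an empty start, budget-balanced penalty-free mechanisms have optimal PoA 2 without a buffer and infinite PoA with one. Once every route may be priced, deposits attain the social optimum for heterogeneous servers with ex-post budget balance. They are ex-ante individually rational relative to the reliable server, except possibly for the first customer of a congested system.

We have not determined the long-run PoA of penalty-free mechanisms for $\mu\ge1/2$. Computing good deposits efficiently for large $N$ also remains open.

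## Appendix A: Proof of Lemma 1

For a server with buffer size $K$, write $(\alpha,k)\preceq(\alpha',k')$ if the two states are equal, or if $\alpha\ge\alpha'$ and $k\le\min\{k',K\}$. Write $s\preceq s'$ if this holds at every server. Then $\emptyset\preceq s$ for all $s$.

Consider distinct states $(\alpha,k)\preceq(\alpha',k')$ with queue lengths $Q$ and $Q'$. Then $Q\le K$. We claim that $Q$ is stochastically at most $Q'$ conditioned on $Q'\le K$. This is immediate if $k'\le K$. If $k'=K+1$, the condition says that the first service ends at some time $\sigma\le\alpha'$. Given $\sigma$, the law of $Q'$ is that of $(K-M(\alpha'-\sigma))^+$, which dominates $(k-M(\alpha))^+$.

We now show that $s\preceq s'$ implies $V_n(s)\ge V_n(s')$ for the value iterates started at $V_0=0$. Fix a route $a'$ at $s'$, and couple the servers independently as follows.

- If $s_i=s_i'$, set $Q_i=Q_i'$.
- Otherwise, *mark* server $i$ with probability $\Pr(Q_i'=K_i+1)$, independently of $Q_i$. If it is marked, set $Q_i'=K_i+1$. If not, use the claim to draw $Q_i'$ from its conditional law with $Q_i\le Q_i'\le K_i$.

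Let $a$ be $a'$ with the marked servers deleted. The marks are independent of $(Q_i)_i$, so $a$ is a valid randomized route at $s$. The two customers join the same server. The customer at $s$ finds no longer a queue and meets no more rejections, so its utility is at least as large.

The next states are again ordered, as we check server by server.

- A server tried by neither customer ages in both systems.
- A server that rejects both customers has state $(1,K_i+1)$ in both.
- A marked server tried by the customer at $s'$ gives $(\alpha_i+1,k_i)\preceq(1,K_i+1)$, because $k_i\le K_i$.
- The joined server gives $(1,Q_i+1)\preceq(1,Q_i'+1)$, because either $Q_i=Q_i'$ or $Q_i+1\le Q_i'\le K_i$.

The induction hypothesis therefore gives $V_{n+1}(s)\ge V_{n+1}(s')$. Letting $n\to\infty$ proves the lemma. ∎

## Appendix B: Flow and Budget Inequalities

Let $N=1$ with geometric service. Define
$$\langle X\rangle=(1-\rho)\sum_{t\ge1}\rho^{t-1}\mathbb E[X_t],\qquad w=\langle aD(Q)\rangle,\qquad f=\langle D(Q)\rangle .$$
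Welfare equals $(r_1+w)/(1-\rho)$. Below, $o(1)$ refers to $\rho\to1$ with $K$ and $\mu$ fixed, uniformly over mechanisms and initial states. For any uniformly bounded process $Y$, telescoping gives
$$\langle Y_{t+1}-Y_t\rangle=o(1).\tag{4}$$

For $0\le m\le K+1$, the process $\min\{Q_t,m\}$ rises by one at a visit with $Q_t<m$. It can fall only at a departure in a slot with $Q_t\le m$. Hence (4) gives
$$\langle a\mathbf 1\{Q<m\}\rangle\le\mu\langle\mathbf 1\{Q\le m\}\rangle+o(1).\tag{5}$$
In particular, the admission indicator $e_t=a_t\mathbf 1\{Q_t\le K\}$ satisfies $\langle e\rangle\le\mu+o(1)$.

For a budget-balanced penalty-free mechanism, (2) shows that the bounded sequence $x_t=\mathbb E[(2a_t-1)D(Q_t)]$ has nonnegative partial sums. Since $\sum_t\rho^{t-1}x_t=(1-\rho)\sum_t\rho^{t-1}\sum_{\tau\le t}x_\tau\ge0$, we obtain
$$f\le2w.\tag{6}$$
Under the hypothesis of Proposition 1(b), we have $\mathbb E[p_t]\le\mathbb E[(a_t-1)D(Q_t)]$, and the same argument gives
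$$f\le w.\tag{7}$$

To bound the optimum from below, we use the fact that a discounted average converges to the long-run average when the latter exists.

## Appendix C: Proof of Theorem 1

*1) Upper bound for $K=0$.* This step uses the threshold-doubling idea of [1]. Let $n=D(0)$. If $n\le0$, server 1 is always optimal, so assume $n>0$.

Every visit leads to state $(1,1)$. The expected gain from a visit at age $\alpha$ is $d(\alpha)=n-(n+c)\nu^\alpha$. This function is increasing and concave, with a real zero $z\ge0$. Visiting at $t=1$ and then every $A$ slots has discounted gain
$$n+\frac{d(A)}{\rho^{-A}-1}.$$
An optimal policy has this form, with a period $A^*>z$.

Use the period $A=\min\{A^*,\lfloor2z\rfloor+1\}$, which exceeds $z$. Set $p_t=(2a_t-1)\mathbb E[D(Q_t)\mid s_t]$ and leave the other server free. The first customer pays $n$. For $A\ge2$, concavity gives
$$\sum_{\alpha=1}^{A-2}d(\alpha)\le(A-2)\,d\big(\tfrac{A-1}2\big)\le0 .$$
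Hence $\sum_{\alpha<A}d(\alpha)\le d(A)\le n$, and this also holds for $A=1$. The partial sums of $d$ are convex in their upper limit, so none of those within a cycle exceeds $n$. The budget thus stays nonnegative and is at least $n$ after each visit.

If $A=A^*$, the mechanism is optimal. Otherwise $2z<A<A^*$, and concavity gives
$$\frac{d(A)}{A}>\frac{d(A)}{2(A-z)}\ge\frac{d(A^*)}{2(A^*-z)}\ge\frac{d(A^*)}{2A^*}.$$
Since $A/(\rho^{-A}-1)$ decreases in $A$ and $r_1\ge0$, the ratio is less than 2.

*2) Lower bound for $K=0$.* Let $c=\sqrt\mu$, $r_2=1-c$, $h=0$ and $r_1=1-\rho$. Put $y_t=\Pr(Q_t=0\mid s_t)$. Then
$$\mathbb E[D(Q_t)\mid s_t]=y_t-c+o(1),\qquad y_{t+1}=\mu+\nu(1-a_t)y_t .$$
We have $w\le\langle e\rangle\le\mu+o(1)$, so (6) gives $\langle y\rangle\le c+2\mu+o(1)$. For either action,
$$y_{t+1}^2-y_t^2\le\mu^2+2\mu y_t-a_ty_t^2 .$$
By (4), $\langle ay^2\rangle\le2\mu c+5\mu^2+o(1)$. Since $y-c\le y^2/(4c)$,
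$$w\le\mu\big(\tfrac12+\tfrac54\sqrt\mu\big)+o(1).$$

Visiting every $A=\lceil\mu^{-3/4}\rceil$ slots has limiting average gain
$$\frac{1-\nu^A-c}{A}\ge\mu\big(1-\tfrac12A\mu-\mu^{1/4}\big).$$
Letting $\rho\to1$ and then $\mu\to0$ gives $\mathrm{PoA}_0\ge2$.

*3) Lower bound for $K\ge1$.* Let $\mu\le1/(8K)$, $r_2=K+1$, $h=\mu$ and $c=r_1=1-\rho$. Since $R(j)\to r_2-h(j+1)/\mu$, we have $D(j)=(K-j)^++o(1)$. Put $q=\langle\mathbf 1\{Q\le K-1\}\rangle$. By (6),
$$q\le2w+o(1),\qquad w\le K\langle a\mathbf 1\{Q\le K-1\}\rangle+o(1).\tag{8}$$
The first visit contributes $o(1)$ to the last average. We split the other visits according to the last report $k$.

If $k\le K-1$, the preceding visit found at most $K-2$ customers. Discount weights decrease over time, so by (5) with $m=K-1$ these visits contribute at most $\mu q+o(1)$.

If $k\ge K$, let $\phi(\alpha)$ and $\psi(\alpha)$ be the probabilities that $Q\le K-1$ and that $Q=K$ at age $\alpha\ge0$. Then $\phi(0)=0$, and
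$$\phi(\alpha+1)-\phi(\alpha)=\mu\psi(\alpha),\qquad\psi(\alpha+1)\ge\nu\psi(\alpha).$$
Since $\phi$ is nondecreasing, for any integer $L\ge1$,
$$\phi(\alpha)\le\phi\big((\alpha-L)^+\big)+\mu L\nu^{-L}\psi(\alpha)\le\frac1L\sum_{i=1}^{\alpha}\phi(i)+\mu L\nu^{-L}\psi(\alpha).$$
Sum this over the visits with their discount weights. The ages $1,\dots,\alpha$ correspond to the slots since the preceding visit. These slots are disjoint for different visits, and their weights are at least that of the visit. The contribution is therefore at most
$$\frac qL+\mu L\nu^{-L}\langle a\mathbf 1\{Q=K\}\rangle\le\frac qL+\mu^2L\nu^{-L}+o(1).$$

Take $L=4K$, so that $\nu^{-L}\le2$. Then (8) yields
$$w\le\big(2K\mu+\tfrac12\big)w+8K^2\mu^2+o(1),$$
and hence $w\le32K^2\mu^2+o(1)$.

Now consider visiting every $A=\lceil2(K+1)/\mu\rceil\le5K/\mu$ slots. By Markov's inequality, each visit after the first finds the server empty with probability at least $1/2$. The limiting average gain is at least $K/(2A)\ge\mu/10$. The limiting ratio is thus at least $1/(320K^2\mu)$, which is unbounded as $\mu\to0$. ∎

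## Appendix D: Proof of Proposition 1

Here $D(j)=K-j+o(1)$ for $0\le j\le K+1$. Let $\Psi(j)=\sum_{i=1}^j(K-i)$. Given $Q_t=j$ and $a_t$, the expected change in $\Psi(Q_t)$ is

- $\nu(K-j-1)$ if a customer is admitted;
- $-\mu(K-j)$ if no customer is admitted and $j\ge1$;
- $0$ otherwise.

In each case it is at least $(a_t-\mu)(K-j)-\nu e_t$. By (4) and (5),
$$w-\mu f\le\mu\nu+o(1).$$
With (6) and $\mu<1/2$, this gives $w\le\mu\nu/(1-2\mu)+o(1)$. With (7), it gives $w\le\mu+o(1)$.

For the optimum, consider the policy that visits exactly $k$ slots after a report of $k$. That visit finds $\mathrm{Bin}(k,\nu)$ customers. The reports form a finite Markov chain in which every state can move to 1. Its stationary mean satisfies $\bar k\le\nu\bar k+1$, so $\bar k\le1/\mu$. The limiting average gain is
$$\frac{K-\nu\bar k}{\bar k}\ge\mu K-\nu .$$
Dividing by the two bounds on $w$ proves (a) and (b). ∎

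## Appendix E: Proof of Theorem 2

By Definition 4, $B_t=b(s_t,a_t)$. Lemma 1 and $V^*\ge0$ place this in $[0,\rho\bar V]$, which proves property 2. The payment is fixed before the customer reports, which proves property 5.

Customer $t$'s expected net utility from route $a$ is
$$u(s_t,a)+\rho\,v(s_t,a)-\rho\bar V+B_{t-1}.$$
The last two terms do not depend on $a$. Every best response therefore attains the maximum in (1), which proves property 1.

The maximal net utility is $V^*(s_t)-\rho\bar V+B_{t-1}$. For $t=1$, this gives property 4. For $t\ge2$, it equals $V^*(s_t)-\rho\,v(s_{t-1},a_{t-1})$. Since $\mathbb E[V^*(s_t)\mid\mathcal H_{t-1}]=v(s_{t-1},a_{t-1})$ and $(1-\rho)V^*\ge r_1$, property 3 follows. ∎

## Appendix F: Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Let $W=V^*-r_1/(1-\rho)$ and $\bar W=W(\emptyset)$. Then $\delta\le\bar W\le\delta/(1-\rho)$.

In state $s_{T+1}$, every age exceeds $T$. From this state, imitate the optimal policy for $\emptyset$, treating untried servers as unused. The two runs coincide until some server is found nonempty at its first visit. The probability that this ever happens is at most the left side of (3). The discounted utilities of the two runs differ by at most $2H/(1-\rho)$. Hence
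$$W(s_{T+1})\ge\bar W-(1-\rho)\delta\ge\rho\bar W .$$

The first $T$ customers receive $r_1$. Customer $T+1$ receives
$$V^*(s_{T+1})-\rho\bar V=r_1+W(s_{T+1})-\rho\bar W\ge r_1 .$$
Theorem 2 covers the later customers and the budget. Welfare is at least $r_1/(1-\rho)+\rho^{T+1}\bar W\ge\rho^{T+1}\bar V$, which gives the ratio by Lemma 1.

The initial state was arbitrary, so $W(s)\ge\rho^{T+1}\bar W$ for all $s$. Thus $b(s,a)\le(1-\rho^{T+1})\bar W\le(T+1)\delta$. ∎

*Proof of Proposition 3.* For $k\le K$, let $g(\alpha,k)=\mathbb E[R(Q)\mid\alpha,k]$, which is nondecreasing in $\alpha$. As $j\to\infty$, $R(j)\to-\eta$, where $\eta=h/(1-\rho)>0$.

Put $t_K(z)=\lfloor(K+z\sqrt{K\nu})/\mu\rfloor$, and let $\Phi$ be the standard normal distribution function. In state $(t_K(z),K)$, the central limit theorem gives $\Pr(Q=0)\to\Phi(z)$ and $\Pr(1\le Q\le J)\to0$ for each fixed $J$. Therefore
$$g(t_K(z),K)\to G(z):=\Phi(z)R(0)-(1-\Phi(z))\eta .$$
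The function $G$ is continuous and strictly increasing, with a zero $z_0$.

Choose $A$ such that $\kappa=\rho^Ag(A,1)>0$. This choice does not depend on $K$. By continuity, there are $z_1<z_2<z_0$ with $G(z_1)+\Phi(z_1)\kappa>0$. Write $t_i=t_K(z_i)$ and set $r_1=\rho^{t_2}$.

Consider the policy that visits at time $t_1$ and, if the server is empty, once more $A$ slots later. It shows that $V^*(1,K)=\Omega(\rho^{t_1})$.

For large $K$, we have $g(t,K)<0$ for all $t\le t_2$. Suppose a mechanism visits with positive probability by time $t_2$, and let $t$ be the first such time. The state at time $t$ is surely $(t,K)$. The first $t$ customers then have total expected service utility below $tr_1$, and their total payment is nonnegative. This violates individual rationality.

Hence no visit occurs by time $t_2$, and welfare is at most
$$\frac{r_1+\rho^{t_2}R(0)}{1-\rho}=O(\rho^{t_2}).$$
Since $t_2-t_1=\Theta(\sqrt K)$, the ratio is $e^{\Omega(\sqrt K)}$. ∎
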